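# Gradient Descent on a Continuum

Claude

*Autonomous unpublished manuscript*

## Abstract

Online optimization of Lipschitz losses on a compact set $S$ becomes a linear problem when the decision maker plays distributions over $S$. We ask how well Hilbert space methods solve this problem when the inner product may be tailored to $S$ and to the horizon $T$. For projected gradient descent, with non-increasing learning rates fixed in advance, we determine the best possible regret on every compact metric space, up to universal constants. On uniformly fat subsets of $\mathbb R^n$ it is of order $\sqrt T$ for $n=1$, $\sqrt{T\log T}$ for $n=2$, and $T^{1-1/n}$ for $n\ge3$. In contrast, for every uniformly fat set and every horizon, we construct an inner product on $L^2(S)$ for which dual averaging with a squared norm has regret $O(\sqrt{nT})$.

## 1. Introduction

We study the sequential decision problem of Krichene et al. (2015). In round $t\le T$, a decision maker selects a distribution $x^{(t)}$ on a compact set $S$, observes a Lipschitz function $\ell^{(t)}$, and pays its expectation $\langle\ell^{(t)},x^{(t)}\rangle$. With $L^{(t)}=\sum_{\tau\le t}\ell^{(\tau)}$, the regret is

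$$R^{(T)}=\sum_{t=1}^T\langle\ell^{(t)},x^{(t)}\rangle-\min_{s\in S}L^{(T)}(s).$$

All losses are 1-Lipschitz. We allow negative values, since adding constants changes neither the regret nor the algorithms below.

Let $\lambda$ be the Lebesgue measure. A compact $S\subset\mathbb R^n$ with $\lambda(S)>0$ is *uniformly fat* if, for some $v>0$, each of its points lies in a convex subset of $S$ of measure at least $v\lambda(S)$. On such sets, Krichene et al. prove that the Hedge algorithm has regret $O(\sqrt{T\log T})$; see also Maillard & Munos (2010). They then place Hedge within a family of dual averaging methods on the Hilbert space $L^2(S)$. That family is developed further by Héliou et al. (2020) and by Balandat et al. (2016), who also give an $\Omega(\sqrt T)$ lower bound for all algorithms. The rate $\sqrt T$ is known to be attainable by chaining (Cesa-Bianchi et al., 2017) and by perturbed leaders (Suggala & Netrapalli, 2020; Charikar et al., 2026).

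On a Hilbert space, the simplest algorithms are the two introduced by Zinkevich (2003). *Gradient descent* projects after every step. *Lazy projection*, which is dual averaging (Nesterov, 2009) with a quadratic regularizer, projects the accumulated step. Both leave the inner product free: it may come from a kernel, a Sobolev norm, or a preconditioner on a finite cover. With a constant learning rate, the usual analysis gives the two methods the same bound. We show that, after optimizing the inner product, their actual regrets differ by a power of $T$ when $n\ge3$ (Table 1).

| Method | $n=1$ | $n=2$ | $n\ge3$ |
|---|---|---|---|
| Hedge (Krichene et al.) | $O(\sqrt{T\log T})$ | $O(\sqrt{T\log T})$ | $O(\sqrt{T\log T})$ |
| Gradient descent, best inner product (Theorem 2) | $\Theta(\sqrt T)$ | $\Theta(\sqrt{T\log T})$ | $\Theta(T^{1-1/n})$ |
| Dual averaging, best inner product (Theorem 3) | $\Theta(\sqrt T)$ | $\Theta(\sqrt T)$ | $\Theta(\sqrt T)$ |

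*Table 1. Worst-case regret on a fixed uniformly fat set. Learning rates are non-increasing and fixed in advance. The inner product may depend on $T$.*

The closest earlier lower bounds concern additive updates (Warmuth & Vishwanathan, 2005) and gradient methods with an arbitrary preconditioner (Levy & Duchi, 2019). They analyze unprojected iterates, for which the two methods coincide. Projection is the main difficulty here, and the last row of Table 1 shows that it can overturn such bounds.

Dual averaging is also known to outperform mirror descent for certain fixed regularizers with time-varying rates (Orabona & Pál, 2018; Fang et al., 2020). Our separation holds with constant rates, and lets gradient descent choose its own geometry. Finally, Amid & Warmuth (2020) and Ghai et al. (2022) imitate mirror descent by gradient descent through a nonlinear change of variables. Our construction keeps the variables and changes only the inner product.

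Section 2 characterizes the regret of gradient descent on metric spaces, and Section 3 evaluates it in $\mathbb R^n$. Section 4 constructs the inner product for dual averaging. Section 5 gives two settings in which dual averaging obeys the same lower bounds as gradient descent.

## 2. A General Lower Bound on Metric Spaces

Let $(S,d)$ be a compact metric space. An *instance* of gradient descent consists of:

- a convex set $\mathcal X$ of Borel probability measures on $S$, and a starting point $x^{(1)}\in\mathcal X$;
- a positive semidefinite inner product $(\cdot,\cdot)$ on the span of $\mathcal X-\mathcal X$, with seminorm $\|\cdot\|$;
- learning rates $\eta_1\ge\dots\ge\eta_T>0$.

These may depend on $S$ and $T$, but not on the losses. We require the minimum in Algorithm 1 to be attained. Ties are broken by any deterministic rule.

**Algorithm 1** (Projected gradient descent). For $t=1,\dots,T$, play $x^{(t)}$, observe $\ell^{(t)}$, and choose

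$$x^{(t+1)}\in\arg\min_{x\in\mathcal X}\ \langle\ell^{(t)},x\rangle+\frac{\|x-x^{(t)}\|^2}{2\eta_t}.$$

First-order optimality gives, for every $z\in\mathcal X$,

$$\eta_t\langle\ell^{(t)},x^{(t+1)}-z\rangle\le(x^{(t)}-x^{(t+1)},\,x^{(t+1)}-z).\tag{1}$$

In particular, with $z=x^{(t)}$,

$$\|x^{(t)}-x^{(t+1)}\|^2\le\eta_t\langle\ell^{(t)},x^{(t)}-x^{(t+1)}\rangle.\tag{2}$$

The governing quantity measures how well Lipschitz functions can be linearized in a Hilbert space. It is a variant of the approximate factorization norm of Linial & Shraibman (2009). Write $\operatorname{osc}f=\sup f-\inf f$.

**Definition 2.1.** *Let*

$$\Gamma_T(S)=\inf_{\phi}\ \sup_{\ell}\ \inf_{g\in H}\Big[\sqrt T\,\|g\|_H+T\operatorname{osc}\big(\ell-(g,\phi(\cdot))_H\big)\Big],$$

*where $\phi$ ranges over maps from $S$ into the unit ball of a Hilbert space $H$, and $\ell$ over 1-Lipschitz functions.*

Composing $\phi$ with a nearest-point map onto a finite $\delta$-net adds at most $2\delta$ to the oscillation. We may therefore take $\phi$ Borel with finite range. The upper bound is Zinkevich's argument with an approximation error.

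**Lemma 1.** *Let $\Gamma>\Gamma_T(S)$, and let $\phi$ be a Borel map with finite range whose value in Definition 2.1 is less than $\Gamma$. Suppose that $\|y\|\ge\|\int\phi\,dy\|_H$ for all $y\in\mathcal X-\mathcal X$. Then Algorithm 1 with $\eta_t=2/\Gamma$ satisfies, for all $u\in\mathcal X$,*

$$\sum_{t=1}^T\langle\ell^{(t)},x^{(t)}-u\rangle\le\Gamma\Big(1+\tfrac14\|u-x^{(1)}\|^2\Big).$$

*Proof.* Choose $g_t$ such that $\sqrt T\|g_t\|_H+T\epsilon_t\le\Gamma$, where $\epsilon_t=\operatorname{osc}(\ell^{(t)}-(g_t,\phi)_H)$. Then

$$\langle\ell^{(t)},x^{(t)}-x^{(t+1)}\rangle\le\epsilon_t+\|g_t\|_H\|x^{(t)}-x^{(t+1)}\|.$$

Combining this with (1) at $z=u$, and writing $\eta=2/\Gamma$,

$$\langle\ell^{(t)},x^{(t)}-u\rangle\le\frac{\|x^{(t)}-u\|^2-\|x^{(t+1)}-u\|^2}{2\eta}+\epsilon_t+\frac\eta2\|g_t\|_H^2.$$

The last two terms total at most $\epsilon_t+\|g_t\|_H/\sqrt T\le\Gamma/T$. Now sum over $t$. □

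For the lower bound, fix an instance with $T\ge4$. Let $R>0$ bound its regret on every loss sequence, and set $\eta=\eta_{\lfloor T/2\rfloor+1}$.

Call a history *balanced* if it has at most $T/2$ rounds and consists of consecutive pairs of the form $(\ell,-\ell)$. Its cumulative loss function is zero. By (2), a pair that starts in round $t$ costs the decision maker

$$\langle\ell,x^{(t)}-x^{(t+1)}\rangle\ge\|x^{(t)}-x^{(t+1)}\|^2/\eta_t\ge0.\tag{3}$$

Padding with zero losses shows that the total cost of a balanced history lies in $[0,R]$.

Low regret forces the iterate to stay close to concentrated distributions.

**Lemma 2.** *Let $x$ be the iterate that follows a balanced history, and let $r=8R/T$. For every $s\in S$ there is $\mu\in\mathcal X$ with $\|\mu-x\|^2\le4\eta R$ that gives mass at least $3/4$ to the open ball $B(s,r)$.*

*Proof.* Extend the history by zero losses through round $\lfloor T/2\rfloor$. By (2), the iterates remain at distance zero from $x$. In all remaining rounds play $f=\min\{d(\cdot,s),r\}$, and let $\mu=x^{(T)}$.

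The costs $\langle f,x^{(t)}\rangle$ in these rounds lie in $[0,r]$, and they are non-increasing by (2). They sum to at most $R$, because $L^{(T)}(s)=0$ and the earlier cost is nonnegative. Hence $\langle f,\mu\rangle\le2R/T=r/4$, which gives the mass bound.

At most $T/2$ steps with loss $f$ lead to $\mu$. By (2), their squared lengths sum to at most $\eta r$. Cauchy–Schwarz gives $\|\mu-x\|^2\le T\eta r/2=4\eta R$. □

Mixtures of these distributions contain a segment that is short in the seminorm, but along which some loss varies substantially.

**Lemma 3.** *Let $x$ be the iterate that follows a balanced history. There exist a 1-Lipschitz function $\ell$ and points $m\pm e\in\mathcal X$ such that*

$$\|m-x\|^2\le4\eta R,\qquad\langle\ell,e\rangle-\frac{\|e\|^2}{2\eta}\ge\frac{\Gamma_T(S)-56R}{5T}.$$

*Proof.* Let $s_1,\dots,s_N$ be an $r$-net, with a Borel nearest-point map $\pi:S\to\{1,\dots,N\}$. Let $\mu_i$ be given by Lemma 2 for $s_i$. Put $K=\operatorname{conv}\{\mu_1,\dots,\mu_N\}$ and $E=(K-K)/2$, and define

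$$\gamma=\max_{\ell}\max_{e\in E}\Big[\langle\ell,e\rangle-\frac{\|e\|^2}{2\eta}\Big]\ge0.$$

The maximum exists because $E$ is a polytope and the 1-Lipschitz functions are compact modulo constants. For each $e\in E$ there is $m\in K$ with $m\pm e\in K$, and every $m\in K$ satisfies $\|m-x\|^2\le4\eta R$. It remains to show that $\Gamma_T(S)\le5T\gamma+56R$.

*The feature map.* Round $\mu_i$ to the net by sending $B(s_i,r)$ to $s_i$ and every other point $s$ to $s_{\pi(s)}$. The rounded distributions are the rows of a stochastic matrix $P$ satisfying

$$P_{ii}\ge\tfrac34,\qquad\Big|\langle\ell,\mu_i\rangle-\sum_jP_{ij}\ell(s_j)\Big|\le r\quad\text{for all 1-Lipschitz }\ell.$$

Since $\|I-P\|_{\infty\to\infty}\le1/2$, the inverse $Q=P^{-1}$ exists, fixes constant vectors, and has $\|Q\|_{\infty\to\infty}\le2$. In particular, $Q$ at most doubles oscillations. Set

$$\phi(s)=\sum_jQ_{\pi(s)j}(\mu_j-x),\qquad\text{so that}\quad\|\phi(s)\|\le4\sqrt{\eta R}.$$

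We regard $\phi$ as taking values in the span of the $\mu_j-x$ modulo null vectors, which is a Hilbert space.

*The approximation.* Given a 1-Lipschitz $\ell$, let $e_\ell$ attain the inner maximum defining $\gamma$, and put $g=e_\ell/\eta$. By first-order optimality, for all $e\in E$,

$$\langle\ell,e\rangle-(g,e)\le\langle\ell,e_\ell\rangle-(g,e_\ell)\le\gamma-\tfrac\eta2\|g\|^2.$$

Taking $e=0$ gives $\|g\|^2\le2\gamma/\eta$. Taking $e=(\mu_i-\mu_j)/2$ shows that $i\mapsto\langle\ell,\mu_i\rangle-(g,\mu_i-x)$ has oscillation at most $2\gamma$. Therefore

$$i\mapsto\sum_jP_{ij}\ell(s_j)-(g,\mu_i-x)$$

has oscillation at most $2\gamma+2r$. Applying $Q$, and then passing from the net to $S$, gives $\operatorname{osc}(\ell-(g,\phi))\le4\gamma+6r$. After rescaling $\phi$ into the unit ball,

$$\Gamma_T(S)\le\sqrt{32\,T\gamma R}+4T\gamma+48R\le5T\gamma+56R.\qquad\square$$

The adversary may have no direct way to steer the iterate to this segment. The next lemma shows that steering is unnecessary: alternating the sign of one loss produces a comparable cost.

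**Lemma 4.** *Consider $2j$ consecutive rounds, renumbered $1,\dots,2j$, with $\eta_{2j-1}\ge\max\{\eta,\eta_1/2\}$. Suppose that $m\pm e\in\mathcal X$ and $\langle\ell,e\rangle-\|e\|^2/(2\eta)\ge\gamma\ge0$. Then one of the two sequences that alternate between $\ell$ and $-\ell$ has total cost $Z$ satisfying*

$$13Z\ge j\gamma-\frac{2\|x^{(1)}-m\|^2}{\eta_1}.$$

*Proof.* Replacing $(\ell,e)$ by $(-\ell,-e)$ if necessary, assume $\langle\ell,x^{(1)}-m\rangle\ge0$. Play $\ell^{(t)}=\sigma_t\ell$ with $\sigma_t=(-1)^{t+1}$. Put

$$c_t=\langle\ell^{(t)},x^{(t)}-m\rangle,\qquad D_t=\tfrac12\|x^{(t)}-m\|^2.$$

Then $c_1\ge0$ and $Z=\sum_tc_t$. By (3), each pair contributes a nonnegative amount to $Z$.

Apply (1) with $z=m-\sigma_te$, and write $y=x^{(t)}-x^{(t+1)}$. For $t<2j$,

$$\eta_t\big(\langle\ell,e\rangle-c_{t+1}\big)\le D_t-D_{t+1}-\tfrac12\|y\|^2+\sigma_t(y,e)\le D_t-D_{t+1}+\tfrac12\|e\|^2.$$

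Since $\eta_t\ge\eta$, this gives

$$c_{t+1}\ge\gamma+\frac{D_{t+1}-D_t}{\eta_t}.\tag{4}$$

Let $\tau$ maximize $D_t$ over $t\le2j-1$. Summing (4) by parts, and using that $1/\eta_t$ is non-decreasing,

$$Z\ge(2j-1)\gamma-\frac{D_\tau}{\eta_{2j-1}}\ge j\gamma-\frac{2D_\tau}{\eta_1}.\tag{5}$$

To bound $D_\tau$, sum (4) over $t<\tau$ only. Summation by parts with the nonnegative numbers $D_\tau-D_t$ yields

$$\sum_{t\le\tau}c_t\ge\frac{D_\tau-D_1}{\eta_1}.$$

If $\tau$ is even, the left side is at most $Z$. If $\tau$ is odd, it is at most $Z-c_{\tau+1}$. In that case (3) gives

$$D_\tau-D_{\tau+1}\le\|x^{(\tau)}-m\|\,\|x^{(\tau)}-x^{(\tau+1)}\|\le\sqrt{2D_\tau\eta_\tau Z},$$

and hence, by (4),

$$-c_{\tau+1}\le2\sqrt{D_\tau Z/\eta_1}\le\frac{D_\tau}{2\eta_1}+2Z.$$

In both cases $D_\tau/\eta_1\le6Z+2D_1/\eta_1$. Substitute this into (5). □

**Theorem 1** (Gradient descent on compact metric spaces). *For $T\ge4$, every instance of Algorithm 1 has worst-case regret at least $\Gamma_T(S)/1100$. The infimum of the worst-case regret over all instances is at most $2\Gamma_T(S)$.*

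*Proof.* For the upper bound, let $\mathcal X$ consist of the distributions on a finite $\delta$-net, with $\|y\|=\|\int\phi\,dy\|_H$. Lemma 1 gives regret at most $2\Gamma+\delta T$. Let $\delta\downarrow0$ and $\Gamma\downarrow\Gamma_T(S)$.

For the lower bound, put $\gamma=(\Gamma_T(S)-56R)/(5T)$, which we may assume positive. Consider the first $\lfloor T/4\rfloor$ pairs of rounds. Assign a pair to phase $k\ge0$ if its first learning rate lies in $[2^k\eta,2^{k+1}\eta)$. Each phase is an interval of consecutive pairs.

At the start of each nonempty phase, choose $\ell,m,e$ by Lemma 3, and play the sequence given by Lemma 4. The history stays balanced. If phase $k$ contains $j_k$ pairs, its cost satisfies

$$13Z_k\ge j_k\gamma-8R\,2^{-k}.$$

Since $\sum_kZ_k\le R$, we obtain $\lfloor T/4\rfloor\gamma\le29R$. Finally $\lfloor T/4\rfloor\ge T/7$, so $\Gamma_T(S)\le(35\cdot29+56)R=1071R$. □

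## 3. Optimal Rates in $\mathbb R^n$

We estimate $\Gamma_T$ through random matchings. Let $\nu$ be a distribution on $S$, and let $s_1,\dots,s_T,s_1',\dots,s_T'$ be independent with law $\nu$. By Kantorovich duality, the expected cost of an optimal matching is

$$C_T(\nu):=\mathbb E\min_{\sigma}\sum_{i=1}^Td(s_i,s'_{\sigma(i)})=\mathbb E\sup_\ell\sum_{i=1}^T\big(\ell(s_i)-\ell(s_i')\big),$$

where $\sigma$ ranges over permutations. The next comparison follows an idea of E & Wojtowytsch (2021).

**Lemma 5.** *For every $\nu$, we have $\Gamma_T(S)\ge C_T(\nu)/2$.*

*Proof.* Take $\Gamma$ and $\phi$ as in Lemma 1, and let $Y=\sum_i(\phi(s_i)-\phi(s_i'))$. Every 1-Lipschitz $\ell$ satisfies

$$\sum_i\big(\ell(s_i)-\ell(s_i')\big)\le\Gamma\max\big\{1,\|Y\|_H/\sqrt T\big\}.$$

Since $\mathbb E\|Y\|_H^2\le2T$, the right side has expectation at most $\sqrt3\,\Gamma$. □

Define

$$\rho_1(T)=\sqrt T,\qquad\rho_2(T)=\sqrt{T\log T},\qquad\rho_n(T)=T^{1-1/n}\quad(n\ge3).$$

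We use the following classical fact: *if $\nu$ is uniform on $[0,1]^n$, then $C_T(\nu)\ge c_n\rho_n(T)$ for all $T\ge2$, with $c_n>0$.* The case $n=2$ is the theorem of Ajtai, Komlós & Tusnády (1984). For $n=1$ it follows by testing $\ell(s)=\pm s$, and for $n\ge3$ from nearest-neighbor distances.

Let $\mathcal X_S$ denote the set of probability densities in $L^2(S)$. Call a norm on $L^2(S)$ *admissible* if it comes from an inner product and is equivalent to $\|\cdot\|_2$. For such a norm, projections onto $\mathcal X_S$ exist and are unique.

**Theorem 2** (Gradient descent on uniformly fat sets). *Let $S\subset\mathbb R^n$ be uniformly fat. There are constants $c,C>0$, depending only on $S$, such that for all $T\ge4$:*

1. *Every instance of Algorithm 1 has worst-case regret at least $c\rho_n(T)$.*
2. *For some admissible norm and some constant learning rate, both depending on $T$, Algorithm 1 on $\mathcal X_S$, started at the uniform density, has regret at most $C\rho_n(T)$.*

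*Proof.* The set $S$ contains a convex set of positive volume, and hence a cube. Apply Theorem 1 and Lemma 5 with $\nu$ uniform on that cube. This proves the first statement.

For the second we use Fourier smoothing, as in Bobkov & Ledoux (2021). Translate and rescale so that $S\subset[0,\pi]^n$. Extend a 1-Lipschitz $\ell$ to this cube, and then by reflection to a $2\pi$-periodic 1-Lipschitz function. Parseval's identity gives $\sum_k|k|^2|\hat\ell_k|^2\le1$.

Convolution with a Gaussian of covariance $\theta^2I$ changes $\ell$ by at most $\theta\sqrt n$. Up to an additive constant, the smoothed function is

$$\sum_{k\in\mathbb Z^n\setminus\{0\}}|k|\hat\ell_k\,\phi_k(s),\qquad\phi_k(s)=\frac{\exp(-\theta^2|k|^2/2+\mathrm i\,k\cdot s)}{|k|}.$$

Viewing complex square-summable sequences as a real Hilbert space, we obtain

$$\Gamma_T(S)\le\sqrt T\Big(\sum_{k\ne0}\frac{\exp(-\theta^2|k|^2)}{|k|^2}\Big)^{1/2}+2T\theta\sqrt n.$$

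With $\theta=T^{-1/n}$, the series is $O(1)$ for $n=1$, $O(\log T)$ for $n=2$, and $O(T^{1-2/n})$ for $n\ge3$. Thus $\Gamma_T(S)=O(\rho_n(T))$.

Now take $\phi$ as in Lemma 1 for $\Gamma=2\Gamma_T(S)$, and use the admissible norm

$$\|y\|^2=\Big\|\int\phi\,y\,d\lambda\Big\|_H^2+\varepsilon\|y\|_2^2.$$

A minimizer $s^\star$ of $L^{(T)}$ lies in a convex set $K\subset S$ with $\lambda(K)\ge v\lambda(S)$. As in Krichene et al., let $u$ be uniform on $s^\star+(K-s^\star)/T$. Then $\langle L^{(T)},u\rangle\le L^{(T)}(s^\star)+D(S)$, where $D(S)$ is the diameter. Moreover $\|u-x^{(1)}\|_2^2\le T^n/(v\lambda(S))$. Taking $\varepsilon=v\lambda(S)T^{-n}$ gives $\|u-x^{(1)}\|^2\le5$, and Lemma 1 finishes the proof. □

**Remark 1.** The feasible set $\mathcal X$ is arbitrary in the lower bound. The bound therefore applies to gradient descent on any finite cover of $S$, with any fixed preconditioner.

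## 4. Quadratic Dual Averaging on $L^2(S)$

We now turn to the second method, with a constant learning rate.

**Algorithm 2** (Quadratic dual averaging). For $t=1,\dots,T$, play $x^{(t)}$, observe $\ell^{(t)}$, and set

$$x^{(t+1)}=\arg\min_{x\in\mathcal X}\ \langle L^{(t)},x\rangle+\frac{\|x-x^{(1)}\|^2}{2\eta}.$$

In this section $S$ is uniformly fat, $\mathcal X=\mathcal X_S$, and $x^{(1)}$ is uniform. We normalize the measure so that $\lambda(S)=1$ and $x^{(1)}\equiv1$.

Let $A_1,\dots,A_N$ be sets of positive measure that partition $S$ up to a null set. For $x\in\mathcal X_S$, let $\bar x=(\int_{A_i}x\,d\lambda)_i$, a point of the simplex $\Delta_N$. When the cells are small, Lipschitz losses can barely distinguish densities with the same $\bar x$. We use the freedom inside the cells to encode a convex function of $\bar x$ in an inner product.

**Lemma 6** (Encoding a convex function). *Let $h:\Delta_N\to[0,\infty)$ be convex and Lipschitz, with $h(\bar x^{(1)})=0$. Let $\mathcal Z\subset\Delta_N$ be finite, and let $\delta>0$. There is an admissible norm such that:*

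1. *$h(\bar x)\le(1+\delta)\|x-x^{(1)}\|+\delta$ for every $x\in\mathcal X_S$.*
2. *For every $z\in\mathcal Z$, some $x\in\mathcal X_S$ has $\bar x=z$ and $\|x-x^{(1)}\|\le h(z)+\delta$.*

*Proof.* Let $\tau>0$ satisfy $\tau|\mathcal Z|<\min_i\lambda(A_i)$. Since $\lambda$ has no atoms, there are disjoint sets $B_z$, for $z\in\mathcal Z$, with

$$\lambda(B_z\cap A_i)=\tau z_i\quad\text{for all }i.$$

Together with the remainder $B_0$, they partition $S$ into *blocks*. Let $\xi_B$ be the uniform density on a block $B$, so that $\bar\xi_{B_z}=z$.

Let $a$ be the function equal to $h(\bar\xi_B)$ on each block $B$. As $\tau\to0$, we have $\lambda(B_0)\to1$ and $\bar\xi_{B_0}\to\bar x^{(1)}$. We may therefore fix $\tau$ so that $0\le\langle a,x^{(1)}\rangle\le\delta/2$.

Let $\mathsf E$ be the operator that averages a function over each block, and let $\Lambda>0$ be a Lipschitz constant of $h$ for $\|\cdot\|_1$. Define the admissible norm

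$$\|y\|^2=\langle a,y\rangle^2+\frac{\Lambda^2}{\delta^2}\|y-\mathsf Ey\|_2^2+\frac{\delta^2\tau}{4}\|y\|_2^2.\tag{6}$$

For $x\in\mathcal X_S$, we have $\mathsf Ex=\sum_B\alpha_B\xi_B$ with $\alpha_B=\int_Bx\,d\lambda$. Jensen's inequality gives

$$h(\overline{\mathsf Ex})\le\sum_B\alpha_Bh(\bar\xi_B)=\langle a,x\rangle.$$

Since $\mathsf Ex^{(1)}=x^{(1)}$ and $\|\cdot\|_1\le\|\cdot\|_2$ on $L^2(S)$,

$$h(\bar x)\le\frac\delta2+\langle a,x-x^{(1)}\rangle+\Lambda\|x-\mathsf Ex\|_2\le\frac\delta2+(1+\delta)\|x-x^{(1)}\|.$$

For the second statement, take $x=\xi_{B_z}$. Then $\mathsf Ex=x$, $\langle a,x\rangle=h(z)$, and $\|x-x^{(1)}\|_2^2\le1/\tau$. Hence $\|x-x^{(1)}\|\le h(z)+\delta/2+\delta/2$. □

The function that we encode combines two known ideas: chaining, and the $p$-norm regularizers studied by Gentile (2003). We use two standard results.

- For $1<q\le2$, the function $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex with respect to $\|\cdot\|_q$ (Ball et al., 1994).
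- Suppose that $\psi$ is $\beta$-strongly convex with minimum zero, and that the losses have dual norm at most $M$. Then dual averaging with regularizer $\psi$ and rate $\eta$ has regret at most $\psi(p)/\eta+M^2\eta T/(2\beta)$ against any feasible $p$ (Krichene et al., 2015, Lemma 5).

**Theorem 3** (Dual averaging on uniformly fat sets). *For every uniformly fat $S\subset\mathbb R^n$ and every $T\ge1$, there are an admissible norm and a rate $\eta$, depending on $S$ and $T$, for which Algorithm 2 on $\mathcal X_S$, started at the uniform density, satisfies*

$$R^{(T)}\le22\,D(S)\sqrt{nT}$$

*on every sequence of 1-Lipschitz losses.*

*Proof.* Rescale so that $D(S)=1$. Let $\eta=\sqrt{n/T}$, fix $\delta\in(0,1)$, and choose $J$ with $2^{-J}\le\delta$.

*Partitions.* A bounded Borel set in $\mathbb R^n$ can be split into at most $9^n$ Borel sets of at most half its diameter. To see this, take the Voronoi cells of a maximal subset separated by a quarter of the diameter, and compare volumes. We thus obtain nested partitions $\Pi_0=\{S\},\Pi_1,\dots,\Pi_J$, where $\Pi_k$ has at most $9^{nk}$ cells, each of diameter at most $2^{-k}$. Choose a representative point in every cell.

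Let $A_1,\dots,A_N$ be the cells of $\Pi_J$ that have positive measure, with representatives $s_1,\dots,s_N$. By fatness their union is dense in $S$, so the $s_i$ form a $\delta$-net.

*A regularizer on the simplex.* For $p\in\mathbb R^N$, let $p|_k$ be the vector of its sums over the cells of $\Pi_k$. With $q_k=1+1/(3nk)$, define two norms:

$$|p|_\Pi=\sum_{k=1}^J2^{-k}\big\|p|_k\big\|_1,\qquad\mathcal N(p)=\Big(\sum_{k=1}^J2^{-k}\,3nk\,\big\|p|_k\big\|_{q_k}^2\Big)^{1/2}.$$

Put $h(p)=\mathcal N(p-\bar x^{(1)})$ and $\psi=h^2/2$. Since $\mathcal N(p)\le\sqrt{6n}\,\|p\|_1$, the function $h$ is $\sqrt{6n}$-Lipschitz, and $\psi\le12n$ on $\Delta_N$.

Hölder's inequality gives $\|p|_k\|_1\le9^{1/3}\|p|_k\|_{q_k}$. Consequently

$$\sum_k2^{-k}\big\|p|_k\big\|_{q_k}^2\ge9^{-2/3}|p|_\Pi^2\ge\tfrac29|p|_\Pi^2,$$

so $\psi$ is $\frac29$-strongly convex with respect to $|\cdot|_\Pi$.

Shift each loss to vanish at the representative of $\Pi_0$, so that $|\ell^{(t)}|\le1$. Telescoping along representatives gives

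$$\Big|\sum_ip_i\ell^{(t)}(s_i)\Big|\le\sum_{k=1}^J2^{-(k-1)}\big\|p|_k\big\|_1=2|p|_\Pi.\tag{7}$$

Let $p^{(t)}$ minimize $F_t(p)=\sum_ip_iL^{(t-1)}(s_i)+\psi(p)/\eta$ over $\Delta_N$. The regret of this sequence against the points $s_i$ is at most

$$12n/\eta+9\eta T=21\sqrt{nT}.\tag{8}$$

*Transfer to $L^2(S)$.* Apply Lemma 6 to $h$, with $\mathcal Z$ a $\delta$-net of $\Delta_N$ for $\|\cdot\|_1$. Let $G_t$ be the objective that $x^{(t)}$ minimizes in Algorithm 2. Below, $o(1)$ refers to $\delta\to0$ with $n$ and $T$ fixed. It is uniform in the losses and in $x$, because none of the constants above depends on $J$ or $N$.

For all $x\in\mathcal X_S$,

$$\Big|\langle L^{(t-1)},x\rangle-\sum_i\bar x_iL^{(t-1)}(s_i)\Big|\le T\delta.$$

The first part of Lemma 6 and the bound $h^2\le24n$ give $h(\bar x)^2\le\|x-x^{(1)}\|^2+o(1)$. Hence $F_t(\bar x)\le G_t(x)+o(1)$. The second part, applied to the point of $\mathcal Z$ nearest to $p^{(t)}$, gives $\min G_t\le\min F_t+o(1)$. Therefore

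$$F_t(\bar x^{(t)})\le\min F_t+o(1).$$

By strong convexity, $|\bar x^{(t)}-p^{(t)}|_\Pi=o(1)$. By (7), the costs of $x^{(t)}$ and $p^{(t)}$ differ by $o(1)$. Since the $s_i$ form a $\delta$-net, (8) yields $R^{(T)}\le21\sqrt{nT}+o(1)$. Take $\delta$ small enough. □

The bound contains neither $\log T$ nor the fatness constant $v$. Its dependence on $T$ is optimal (Balandat et al., 2016), and the factor $\sqrt n$ is necessary on the Euclidean ball (Hazan, 2019, Section 14.3.3).

**Remark 2.** In the norm (6), moving mass between blocks while keeping $\langle a,x\rangle$ fixed is almost free. Gradient descent pays only for the most recent move, so it is unstable in these directions. Dual averaging pays for the current value of $\langle a,x\rangle$ in every round, and so behaves as if its regularizer were $h^2/2$.

## 5. Finite Sets and Invariant Norms

Suppose first that $S$ consists of $N\ge2$ points at mutual distance one. This is the usual experts problem.

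**Corollary 1.** *For $T\ge4$, the best worst-case regret of Algorithm 1 on $N$ experts is $\Theta(\min\{T,\sqrt{NT}\})$, with universal constants.*

*Proof.* Taking $g=0$, or mapping the points to orthonormal vectors, gives $\Gamma_T(S)\le\min\{T,\sqrt{NT}\}$.

For uniform $\nu$, we have $C_T(\nu)=\frac N2\mathbb E|Y|$, where $Y$ is the difference of the two sample counts at one point. Here $V=\mathbb EY^2\ge T/N$ and $\mathbb EY^4\le V+3V^2$. Hölder's inequality gives $\mathbb E|Y|\ge V/\sqrt{1+3V}$, and thus $C_T(\nu)\ge\frac14\min\{T,\sqrt{NT}\}$. Apply Lemma 5 and Theorem 1. □

The construction of Section 4 uses many nearly indistinguishable actions, and it treats them unequally. Without either feature, dual averaging is subject to the same lower bounds as gradient descent.

**Proposition 1.** *Let $T\ge4$, and consider Algorithm 2 with any constant rate.*

1. *Let $S=[0,1]^n$ and $\mathcal X=\mathcal X_S$, with uniform starting point. If the norm is admissible and invariant under translations modulo one, the worst-case regret is at least $c_n'\rho_n(T)$, with $c_n'>0$.*
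2. *On the simplex of $N\ge2$ experts, with any positive definite inner product and any starting point, the worst-case regret is at least $c\min\{T,\sqrt{NT}\}$, with $c>0$ universal.*

*Proof.* Let $R$ be the worst-case regret, and let $r=4R/T$. In the first case, let $d$ be the torus distance, which is at most the Euclidean distance. Write $W$ for the Wasserstein-1 distance associated with $d$. Let $\nu$ be the uniform distribution and $\nu_T$ the empirical measure of $T$ samples from it, so that $C_T(\nu)\le2T\,\mathbb EW(\nu_T,\nu)$. We need two observations.

First, play $f=\min\{d(\cdot,s),r\}$ in every round. Some iterate $\mu_s$ has $\langle f,\mu_s\rangle\le r/4$. Comparing its objective value with that of $x^{(1)}$, we get

$$\mu_s(B(s,r))\ge\tfrac34,\qquad\|\mu_s-x^{(1)}\|^2\le2\eta Tr=8\eta R.\tag{9}$$

Second, suppose that the current objective is $\|x-\nu\|^2/(2\eta)$ plus a constant. A pair $(\ell,-\ell)$ leaves this objective unchanged. For any $u\in\mathcal X$, optimality of the intermediate iterate shows that the pair costs at least $\langle\ell,\nu-u\rangle-\|u-\nu\|^2/(2\eta)$. For a suitable $\ell$, this equals

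$$W(u,\nu)-\|u-\nu\|^2/(2\eta).\tag{10}$$

*Invariant norms.* Here (10) applies to $\lfloor T/2\rfloor\ge T/3$ pairs, so it is at most $3R/T$. Take $u=\mu_0*\nu_T$. The difference $u-\nu$ is an average of $T$ independent translates of $\mu_0-\nu$, each with mean zero. Thus $\mathbb E\|u-\nu\|^2\le8\eta R/T$, and $\mathbb EW(u,\nu)\le7R/T$.

Write $\mu_0=\frac34\mu'+\frac14\mu''$, with probability measures $\mu',\mu''$ and with $\mu'$ carried by $B(0,r)$. The distance $W$ comes from a translation-invariant norm, so

$$W(u,\nu)\ge\tfrac34\big(W(\nu_T,\nu)-r\big)-\tfrac14W(\nu_T,\nu).$$

It follows that $C_T(\nu)\le40R$. Folding the torus onto $[0,\frac12]^n$ is 1-Lipschitz and preserves uniformity, so $C_T(\nu)\ge c_n\rho_n(T)/2$.

*Experts.* One round already forces $R\ge1/2$, and we may assume $R\le T/256$. By (9), the matrix with rows $\mu_s$ has diagonal at least $3/4$. Inverting it as in Lemma 3 gives $\|\delta_s-x^{(1)}\|^2\le32\eta R$ for every point mass $\delta_s$. The function

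$$b(s)=-(\nu-x^{(1)},\delta_s-x^{(1)})/\eta$$

therefore has oscillation at most $64R$.

Play $b/\lceil64R\rceil$ for $\lceil64R\rceil$ rounds. The regret against $\nu$ over these rounds is at least $-64R$, and the objective becomes $\|x-\nu\|^2/(2\eta)$ plus a constant. At least $T/4$ pairs remain, so (10) is at most $260R/T$. Taking $u=\nu_T$, for which $\mathbb E\|u-\nu\|^2\le32\eta R/T$, gives $C_T(\nu)\le552R$. The estimate of $C_T(\nu)$ in the proof of Corollary 1 completes the argument. □

## 6. Concluding remarks

Within the dual averaging framework of Krichene et al., a quadratic regularizer suffices to attain the optimal rate $\sqrt T$ on every uniformly fat set, for a known horizon. Gradient descent, with a fixed inner product and predetermined non-increasing rates, attains that rate only in dimension one. On any compact metric space, its regret is at least a constant multiple of the expected cost of matching two random samples of size $T$.

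The inner product of Theorem 3 depends on $T$ and uses a very large number of blocks, and we make no claim of computational efficiency. We do not know whether a single inner product can serve all horizons. It also remains open whether Theorem 1 extends to learning rates that adapt to the losses, and whether $\Gamma_T(S)$ is comparable to $\sup_\nu C_T(\nu)$ on every compact metric space.
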